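# THE COST OF CANCELLATION: SUMMARY SIZE AND PASSES IN POPULATION SCORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Population scoring ranks graphs by their agreement with a short summary of an unlabeled collection. The mean departure used by PopGLAD vanishes when two anomaly groups shift in opposite directions. We ask whether any other short summary avoids this failure. We study the isotropic Gaussian feature model with dimension $p$, balanced opposing shifts of any fixed size, prevalence $\pi\le1/2$, and a collection of polynomial size $n=\Lambda p/\pi^2$. For fixed $T$ and $\Lambda=p^\beta$ with $0<\beta<1/T$, the smallest mergeable summary that beats random ranking by a constant margin in $T$ passes has $p^{2-T\beta+o(1)}$ bits. At constant prevalence and constant $\Lambda\ge1$, every streaming algorithm with $p^{2-\Omega(1)}$ bits needs $\Omega(\log p)$ passes. Both lower bounds allow arbitrary nonlinear summaries, unlimited computation, and reuse of the data. Block power iteration matches them once $\Lambda$ exceeds a constant. As a consequence, approximating a top eigenvector at any constant spectral ratio takes $\Omega(\log p)$ passes with $p^{2-\Omega(1)}$ bits, even in random order. The proof rests on a hypercontractive inequality for the likelihood of a small batch.

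## 1 INTRODUCTION

Graph-level anomaly detection (GLAD) seeks the unusual members of a collection of graphs. Most detectors learn from normal examples and then judge each test graph alone (Ma et al., 2022; Qiu et al., 2022). A weak change can escape such a detector even when many anomalies share it.

PopGLAD (Anonymous, 2026) recovers this evidence from the test collection. It averages the departures from normality and scores each graph along the resulting direction. One pass and one vector suffice, and batches can be processed separately. In its Gaussian model, $O(p/\pi^2)$ reference graphs give an accurate direction when all anomalies share a shift.

However, opposing shifts cancel in the average. In a synthetic experiment, the AUROC of PopGLAD falls from 100% to 50.11%, and its authors propose multiple reference directions as future work. Information is not the obstacle, because the covariance matrix reveals the direction from $O(p/\pi^2)$ graphs. But that matrix has $p^2$ entries, and PopGLAD uses millions of features. The real question is whether a better summary can handle cancellation while remaining short.

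We answer this question in the Gaussian feature model with two balanced groups, a fixed shift size, $\pi\le1/2$, and $p/\pi^2\le n\le p^{O(1)}$. Our contributions are the following:

- We bound the AUROC of every protocol that exchanges messages among batches of a prescribed size on a fixed schedule. A stage that consults $m$ batches multiplies the available information by at most $1+O(m)$, whatever its messages compute.
- We match the bound with additive summaries. This gives the optimal size exponent of mergeable summaries for each fixed number of passes. At constant prevalence, it also gives the optimal order of the number of passes with $p^{2-\Omega(1)}$ bits.
- We deduce a logarithmic pass lower bound for principal component analysis (PCA) with $p^{2-\Omega(1)}$ bits and any constant spectral ratio. It covers all streaming algorithms, including those that are not built from linear measurements.

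## 2 RELATED WORK

### 2.1 Population Information in Anomaly Detection

Blanchard et al. (2010) reduce novelty detection with unlabeled data to a classification problem. Kernel witnesses compare two collections through their feature means (Gretton et al., 2012). PopGLAD uses such a witness for ranking and bounds the error caused by a finite reference. These works analyze particular scores. We ask what any score can achieve when it sees the collection through short summaries.

### 2.2 Summaries and Principal Directions

Mergeable summaries are computed on separate batches and then combined (Agarwal et al., 2013). Power iteration on successive batches finds a principal direction in little memory (Mitliagkas et al., 2013; Hardt & Price, 2014), and wider blocks reduce the number of iterations (Gu, 2015). Our upper bound adapts these methods to ranking.

The closest lower bounds on rounds restrict access to the data. Simchowitz et al. (2018) treat matrix–vector products. Kacham & Woodruff (2023) show that $\Omega(\log(p^2/k)/\log\log p)$ rounds are needed when each round makes $k$ linear measurements. For spectral ratio $R$, Price & Xun (2024) prove that mergeable summaries need $\Omega(p^2/R^2)$ bits on worst-case inputs. They also prove an $\Omega(p^2/R^3)$ bound for error $O(R^{-2})$ in adversarial order. Both of their bounds concern one pass. Our bound allows many passes and arbitrary messages, uses independent samples, and excludes even weak constant accuracy.

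### 2.3 Inference under Information Constraints

Data processing inequalities give communication and memory bounds for mean estimation and correlation detection (Braverman et al., 2016; Dagan & Shamir, 2018). Dudeja & Hsu (2024) bound the product of samples, passes, and memory for tensor PCA and related models. At second order and constant signal strength, the required product is $p^2$, which $p$ samples and $p$ bits already meet. Recent preprints study memory–sample tradeoffs for planted structures (Garg et al., 2026) and for Gaussian mixtures and non-Gaussian components (arXiv:2612.42591). We track the growth of information from stage to stage.

The link between hypercontractivity and data processing is due to Ahlswede & Gács (1976). Our passage from a Harnack-type estimate to hypercontractivity follows Wang (1997). One log-Sobolev estimate uses the decomposition of Bauerschmidt & Bodineau (2019).

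## 3 PROBLEM FORMULATION

Graph $G_i$ is represented by a feature vector $X_i\in\mathbb R^p$ and has a hidden label $Y_i\sim\mathrm{Bernoulli}(\pi)$. The $n$ graphs are independent. Normal and anomalous features have laws

$$P_0=\mathcal N(0,I_p),\qquad P_\theta=\tfrac12\mathcal N(r\theta,I_p)+\tfrac12\mathcal N(-r\theta,I_p).$$

Only the unit vector $\theta$ is unknown. Write $Q_\theta=(1-\pi)P_0+\pi P_\theta$, and let $\sigma$ be the uniform law on the unit sphere. Throughout, $r>0$ and $A>1$ are fixed, $p$ is sufficiently large, and

$$0<\pi\le\tfrac12,\qquad \Lambda:=n\pi^2/p\ge1,\qquad n\le p^A. \tag{1}$$

Constants $c,C$ depend only on $r$, $A$, and other quantities declared fixed.

Let $\chi_{ij}$ equal $1$, $1/2$, or $0$ according as graph $i$ scores above, equally with, or below graph $j$. We evaluate ranking within the collection by

$$\mathrm{AUROC}(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\mathbb E_\theta[\chi_{ij}\mid Y_i=1,Y_j=0].$$

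The oracle score $|\langle\theta,x\rangle|$ attains a value $\mathrm{AUROC}^*>1/2$, which tends to one as $r$ grows.

A **protocol with batch size $b$** splits the collection into $m=\lceil n/b\rceil$ consecutive batches of at most $b$ graphs. At stage $t$, a predetermined set of $m_t$ batches posts messages of prescribed lengths. A message may be any function of its batch, the messages of earlier stages, and a public random seed. Each batch posts at most $S$ bits in total. Finally, each batch scores its graphs using its own data, the seed, and the full transcript.

Two kinds of algorithm with $T$ passes yield such protocols for every $b$, with $S=Ts$.

- An $s$-bit **mergeable summary** must work for every division into batches. In each pass, all batches are summarized separately and the results are combined. This gives $T$ stages with $m_t=m$. The population mean of PopGLAD, at finite precision, is an example with $T=1$.
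- An $s$-bit **streaming algorithm** carries its memory from one batch to the next. Posting that memory gives $Tm$ stages with $m_t=1$.

The final reading that assigns scores is not counted as a pass.

## 4 METHODOLOGY

We first describe a score with several reference directions. We then show that no protocol improves substantially on it.

### 4.1 Population Scoring with Several Directions

Although the mean of $Q_\theta$ is zero, its covariance is $I+\pi r^2\theta\theta^\top$. Let $V_0\in\mathbb R^{p\times d}$ have uniformly random orthonormal columns. At stage $t$, read a predetermined set $I_t$ of graphs and compute

$$V_t=\frac1{\pi r^2|I_t|}\sum_{i\in I_t}(X_iX_i^\top-I)V_{t-1}. \tag{2}$$

The sets may overlap. Let $\widehat\theta$ be a top left singular vector of the last matrix, and give graph $i$ the score $|\langle\widehat\theta,X_i\rangle|$.

**Theorem 1** (Ranking with additive summaries). *Assume (1) and fix $\varepsilon>0$. There is a constant $C_*$ with the following property. Suppose $\Lambda_t:=|I_t|\pi^2/p\ge2C_*$ at every stage, and set*

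$$d=\Big\lceil p\prod_t\frac{C_*}{\Lambda_t}\Big\rceil .$$

*Stop early if the running product falls to $1/p$ or below. Then each stage of (2) can be implemented as a sum of $O(pd\log p)$ bits, and $\mathrm{AUROC}(\theta)\ge\mathrm{AUROC}^*-\varepsilon$ for every $\theta$.*

Appendix B gives the proof.

### 4.2 Theoretical Analysis

For a sufficiently large constant $C_1$, put

$$\Gamma=C_1\min\{\pi^{-2},e^{C_1\sqrt{\log p}}\},\qquad b=\Big\lfloor\frac{p}{\Gamma\pi^2}\Big\rfloor . \tag{3}$$

The factor $\Gamma$ is constant at constant prevalence and is $p^{o(1)}$ in every case. The number of batches satisfies $m\le C\Gamma\Lambda$.

**Theorem 2** (Limit of population scoring). *Assume (1) and let $\theta\sim\sigma$. For any protocol with the batch size in (3), define*

$$\mathcal D=\frac{S+p\log p}{p^2}\prod_t(1+Cm_t).$$

*Then*

$$\mathbb E\,\mathrm{AUROC}(\theta)\le\frac12+C(\Gamma\mathcal D)^{1/4}. \tag{4}$$

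*Moreover, every unit vector $\widehat\theta$ computed from the transcript and seed satisfies $\mathbb E\langle\widehat\theta,\theta\rangle^2\le C\mathcal D$.*

The proof has three steps. First, because the shifts are symmetric, the posterior of one batch changes slowly when the batch is perturbed. Gaussian concentration turns this stability into a bound from $L^{O(1)}$ to $L^{\Omega(p)}$ for the likelihood operator (Proposition 1).

Second, this bound shows that a batch contributes $O(S/p+\log p)$ units of information, plus a constant multiple of what the transcript already contains. The bound holds for every set of batch values. It therefore remains valid when the same data are read again.

Third, a transcript with little information cannot predict labels, even inside the collection. Appendix A proves each step.

## 5 CONSEQUENCES FOR COMPUTATIONAL EFFICIENCY

Fix a target strictly between $1/2$ and $\mathrm{AUROC}^*$. An algorithm *succeeds* if it meets this target for every $\theta$. Appendix A.6 proves the following statements.

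### 5.1 Effect of the Reference Population

**Corollary 1** (Summary size). *Assume (1). Fix $T\ge1$ and $0<\beta<1/T$, and let $\Lambda=p^{\beta+o(1)}$. The smallest mergeable summary that succeeds in $T$ passes has $p^{2-T\beta+o(1)}$ bits.*

Theorem 2 also shows that one mergeable summary of $p^{1+o(1)}$ bits needs $p^{2-o(1)}/\pi^2$ graphs. Cancellation thus costs almost a factor $p$ in reference size, for every choice of pooled features.

### 5.2 Effect of Repeated Passes

**Corollary 2** (Number of passes). *Assume (1). Fix $\pi$ and $\kappa\in(0,1)$, let $p\log^2p\le s\le p^{2-\kappa}$, and let $\Lambda$ exceed a sufficiently large constant. The least number of passes needed to succeed with $s$ bits is*

$$\Theta\Big(\Big\lceil\frac{\log p}{\log\Lambda}\Big\rceil\Big)\ \text{for mergeable summaries},\qquad \Theta\Big(\Big\lceil\frac{\log p}{\Lambda}\Big\rceil\Big)\ \text{for streaming algorithms}.$$

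*The streaming lower bound holds for all $\Lambda\ge1$.*

### 5.3 Principal Component Analysis

**Corollary 3** (Top eigenvectors). *Fix $R>1$ and $\rho_0,\kappa\in(0,1)$. There are constants $C,c>0$ for which the following holds. Suppose a streaming algorithm with $p^{2-\kappa}$ bits reads $\lceil Cp\rceil$ vectors in a uniformly random order, the same in every pass. Whenever the two largest eigenvalues of $\sum_iX_iX_i^\top$ have ratio at least $R$, suppose it returns with probability at least $2/3$ a unit vector whose absolute inner product with the top eigenvector is at least $\rho_0$. Then it makes at least $c\log p$ passes.*

## 6 CONCLUSION

In the Gaussian feature model, cancellation limits every short population summary. It must be paid for with more graphs, more bits, or more passes, and block power iteration achieves the tradeoff up to the factors stated above. The analysis assumes exactly balanced groups and does not model the combinatorial structure of graph features. It also leaves open the best constant per stage, the factor $\Gamma$ for rare anomalies, and anomalies whose second moments cancel as well.

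## AI USE STATEMENT

An AI system developed the results and wrote this manuscript. The proofs have not been independently reviewed.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Section 3 states the assumptions, and the appendices contain all proofs.

## A THEORETICAL ANALYSIS AND PROOFS

### A.1 Notation and Standard Inequalities

Unmarked norms are Euclidean or operator norms, and $\nu(f)=\int f\,d\nu$. On the sphere, derivatives and distances are intrinsic. A probability measure $\nu$ satisfies $\mathrm{LSI}(L)$ if $\mathrm{Ent}_\nu(f^2)\le L\,\nu(\|\nabla f\|^2)$ for all smooth $f$. This property tensorizes, and a $\lambda$-Lipschitz map multiplies $L$ by at most $\lambda^2$. We use the following facts.

**(F1)** A density $e^{-V}$ with $\mathrm{Ric}+\nabla^2V\succeq kI$, $k>0$, satisfies $\mathrm{LSI}(2/k)$ (Bakry & Émery, 1985). The unit sphere has $\mathrm{Ric}=(p-2)I$.

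**(F2)** $\mathrm{LSI}(L)$ implies $\mathrm{Var}_\nu f\le L\,\nu(\|\nabla f\|^2)$ and $W_2^2(\nu',\nu)\le L\,\mathrm{KL}(\nu'\|\nu)$ (Otto & Villani, 2000).

**(F3)** For a standard Gaussian vector $X$, $\mathbb E\exp(\mathrm{dist}(X,\mathcal A)^2/4)\le1/\Pr(X\in\mathcal A)$ (Maurey, 1991).

**(F4)** For $v\in[1/2,1]$, the convolution of $\mathcal N(0,v)$ with a law supported on an interval of length $2r$ satisfies $\mathrm{LSI}(L)$, with $L$ depending only on $r$ (Chen et al., 2021).

**(F5)** The Gibbs principle states that $\log\nu(e^f)=\sup_{\nu'}\{\nu'(f)-\mathrm{KL}(\nu'\|\nu)\}$.

We also use Bernstein's inequality and the usual bounds for sub-Gaussian matrices (Vershynin, 2018). Comparison of even moments with those of $\mathcal N(0,1/p)$ gives, for a unit vector $\theta$,

$$\int e^{p\langle\theta,\vartheta\rangle^2/4}\,d\sigma(\vartheta)\le\sqrt2. \tag{5}$$

The density of $P_\theta$ relative to $P_0$ is $1+h(\langle\theta,x\rangle)$, where $1+h(z)=e^{-r^2/2}\cosh(rz)$. Call the regime *rare* if $\pi^{-2}\ge e^{C_1\sqrt{\log p}}$, and *common* otherwise.

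In the rare regime we truncate $h$. Put $z_0=r+\sqrt{8\log n}$. Multiply $1+h$ by a smooth even cutoff equal to one on $[-z_0,z_0]$ and zero outside $[-2z_0,2z_0]$, and renormalize. The labeled collection changes by $O(n^{-3})$ in total variation. The new $h$ and its first three derivatives are bounded by $B=e^{C\sqrt{\log p}}$, where $C$ does not depend on $C_1$. We keep the symbols $h$ and $Q_\theta$ for the truncated model.

In both regimes $h$ is even, has Gaussian mean zero, and has bounded Gaussian fourth moment. Its Hermite expansion contains only even degrees of at least two. Writing $\mathbb E_0$ for expectation under normal data, we obtain for unit vectors

$$0\le\mathbb E_0[h(\langle\theta,X_1\rangle)h(\langle\vartheta,X_1\rangle)]\le C\langle\theta,\vartheta\rangle^2. \tag{6}$$

Set $w=1+\pi h\ge1-\pi$ and $\phi=\log w$. Equation (3) gives $p/(2\Gamma)\le b\pi^2\le p/\Gamma\le p/C_1$.

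### A.2 Regular Batches

View a batch as a matrix $X$ with $k\le b$ rows. Define

$$H_X(\vartheta)=\sum_{i=1}^k\phi(\langle\vartheta,X_i\rangle),\qquad \mathcal Tg(X)=\int g\,e^{H_X}d\sigma .$$

In the rare regime let $\nu_X=e^{H_X}\sigma/Z_X$, where $Z_X$ normalizes the measure. In the common regime we use an auxiliary measure on $\mathbb R^p$:

$$\nu_X=e^{H_X-k\pi\omega}\mu/Z_X,\qquad \mu=\mathcal N(0,I/p),\qquad \omega(\vartheta)=\tfrac{r^2}2(\|\vartheta\|^2-1).$$

A function on the sphere extends to $\mathbb R^p\setminus\{0\}$ by $g(\vartheta)=g(\vartheta/\|\vartheta\|)$.

We have $|\phi''|\le\tau$, with $\tau=r^2$ in the common regime and $\tau=C\pi B\ge\pi$ in the rare regime. In the latter, $\tau$ also bounds $|\phi'''|$. For a large constant $C_0$, call $X$ *regular* if

$$\tau\|X\|\le C_0\sqrt p,\qquad \sup_\vartheta\|\nabla^2H_X(\vartheta)\|\le C_0p,\qquad \nu_X\text{ satisfies }\mathrm{LSI}(C_0/p). \tag{7}$$

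The Hessian is taken on the space that carries $\nu_X$. Regularity and $Z_X$ are invariant under rotations of $\mathbb R^p$.

**Lemma 1.** *Under $P_0^k$ and every $Q_\theta^k$, the batch is regular with probability at least $1-Ce^{-cp}$. Also $\mathbb E_{Q_\theta^k}Z_X\le C$. For regular $X$ and $g\ge0$,*

$$\mathcal Tg(X)\le2p^2Z_X\,\nu_X(g). \tag{8}$$

*Proof in the rare regime.* For large $C_1$ we have $\tau^2(k+p)\le p/\log^4p$. The rows are sub-Gaussian, so $\|X\|\le C\sqrt{k+p}$ with probability at least $1-2e^{-p}$. This gives the first condition in (7).

For orthonormal $\vartheta,v$, put $z_i=\langle\vartheta,X_i\rangle$. Then

$$\nabla^2H_X(\vartheta)[v,v]=\sum_i\big[\phi''(z_i)\langle v,X_i\rangle^2-\phi'(z_i)z_i\big].$$

Since $|\phi'(z)|\le\tau|z|$, each summand has subexponential norm at most $C\tau$. Its mean under $P_0$ is zero by rotation invariance. By Cauchy–Schwarz, its mean under $Q_\theta$ is at most $C\pi\tau\le C\tau^2$ in absolute value.

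On the preceding norm event, the sum is $p^{O(1)}$-Lipschitz in $(\vartheta,v)$. Apply Bernstein's inequality on a net of $e^{Cp\log p}$ orthonormal pairs. With probability at least $1-Ce^{-p}$,

$$\sup_\vartheta\|\nabla^2H_X(\vartheta)\|\le Ck\tau^2+C\tau\big(\sqrt{kp\log p}+p\log p\big)+1\le p/4.$$

Fact (F1) now gives $\mathrm{LSI}(4/p)$. By (5) and (6),

$$\mathbb E_{Q_\theta^k}Z_X\le\int e^{Ck\pi^2\langle\theta,\vartheta\rangle^2}d\sigma(\vartheta)\le\sqrt2.$$

Finally, $\mathcal Tg=Z_X\nu_X(g)$, which implies (8). □

*Proof in the common regime.* Here $k\le p/C_1$. The batch is a standard Gaussian matrix plus a matrix of norm at most $r\sqrt k$. With probability at least $1-2e^{-cp}$, its $k$ singular values lie in $\sqrt p\,[1\pm(r+2)/\sqrt{C_1}]$. Since $\|\nabla^2H_X\|\le r^2\|X\|^2$, the first two conditions in (7) follow.

*Log-Sobolev inequality.* Put $p'=p+k\pi r^2$. Under $\nu_X$, the component of $\vartheta$ orthogonal to the rows is an independent Gaussian with variance $1/p'$ per coordinate. The other component is a $(2/\sqrt p)$-Lipschitz linear image of $z=X\vartheta$. The density of $z$ is proportional to

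$$e^{-z^\top Mz/2}\prod_iw(z_i),\qquad M=p'(XX^\top)^{-1}.$$

It suffices to prove $\mathrm{LSI}(C)$ for this law. Set $\xi=1/(6+3r^2)$, and take $C_1$ large enough that $\|M-I\|\le\xi$. Write $M=(1+2\xi)I-N$, so that $\xi I\preceq N\preceq3\xi I$. Expressing $e^{z^\top Nz/2}$ as a Gaussian integral represents the law of $z$ as $\int\lambda_u\,d\varrho(u)$, where

$$\lambda_u(dz)\propto\prod_iw(z_i)e^{-(1+2\xi)z_i^2/2+u_iz_i}dz,\qquad \varrho(du)\propto e^{-u^\top N^{-1}u/2+\sum_i\psi(u_i)}du.$$

Here $\psi$ is the log normalizer of one factor. Each factor is a mixture of three Gaussians of variance $1/(1+2\xi)$, with means in an interval of length at most $2r$. Thus $\lambda_u$ satisfies $\mathrm{LSI}(L)$ by (F4). The variance of a factor is $\psi''\le1+r^2$. Since $N^{-1}\succeq(2+r^2)I$, (F1) gives $\mathrm{LSI}(2)$ for $\varrho$.

Let $F(u)^2=\lambda_u(f^2)$. The vector $2\nabla F/F$ is the difference between the means of $f^2\lambda_u/F^2$ and $\lambda_u$. Its norm is at most their Wasserstein distance. By (F2),

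$$\|\nabla F\|^2\le\tfrac L4\mathrm{Ent}_{\lambda_u}(f^2)\le\tfrac{L^2}4\lambda_u(\|\nabla f\|^2).$$

The decomposition $\mathrm{Ent}(f^2)=\int\mathrm{Ent}_{\lambda_u}(f^2)\,d\varrho+\mathrm{Ent}_\varrho(F^2)$ proves $\mathrm{LSI}(L+L^2/2)$.

*Normalizer.* With $\rho=\langle\theta,\vartheta\rangle$ and $\omega=\omega(\vartheta)$, Gaussian integration gives

$$\mathbb E_{Q_\theta}w(\langle\vartheta,X_1\rangle)\le(1-\pi+\pi e^\omega)\cosh(r^2\rho)\le\exp\big(\pi\omega+\min\{|\omega|,\omega^2\}+r^4\rho^2/2\big).$$

Hence $\mathbb EZ_X\le\int\exp(k\min\{|\omega|,\omega^2\}+kr^4\rho^2/2)\,d\mu$. Under $\mu$, each of $\min\{|\omega|,\omega^2\}$ and $\rho^2$ exceeds $t$ with probability at most $2e^{-cpt}$, where $c$ depends only on $r$. For large $C_1$, Cauchy–Schwarz bounds the integral by a constant.

*Comparison with the sphere.* The shell $|\|\vartheta\|-1|\le p^{-2}$ has $\mu$-measure at least $p^{-2}$. On this shell, $k\pi|\omega|\le C/p$. For regular $X$, the bound $|\phi'|\le r$ also gives

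$$|H_X(\vartheta)-H_X(\vartheta/\|\vartheta\|)|\le r\sqrt k\,\|X\|p^{-2}\le C/p.$$

Restricting the integral $Z_X\nu_X(g)$ to the shell proves (8). □

### A.3 Stability and Hypercontractivity

**Lemma 2.** *There is a constant $\alpha\in(0,1]$ such that all regular $X,X'$ satisfy*

$$\frac1\alpha\log\int\Big(\frac{d\nu_X}{d\nu_{X'}}\Big)^{1+\alpha}d\nu_{X'}\le\frac Cp\|X-X'\|_F^2 .$$

*Proof.* Put $\Delta=X-X'$ and $U=H_X-H_{X'}$. The Euclidean gradient of $U$ is

$$X^\top\big(\phi'(X\vartheta)-\phi'(X'\vartheta)\big)+\Delta^\top\phi'(X'\vartheta), \tag{9}$$

and its norm bounds that of the intrinsic gradient. The measure $\nu_X$ is even, so odd functions have mean zero. By (F2), every odd $f$ satisfies $\nu_X(f^2)\le(C_0/p)\nu_X(\|\nabla f\|^2)$. This is the step that uses cancellation.

Apply this inequality to the coordinates of $\Delta\vartheta$. The mean squared norm of the first term in (9) is at most

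$$\tau^2\|X\|^2\,\nu_X(\|\Delta\vartheta\|^2)\le C\|\Delta\|_F^2.$$

Coordinate $l$ of the second term is odd, and its gradient has norm at most $\tau\|X'\|\|\Delta_{\cdot l}\|$. Its mean square is therefore at most $C\|\Delta_{\cdot l}\|^2$. Summing gives

$$V:=\nu_X(\|\nabla U\|^2)\le C\|\Delta\|_F^2.$$

The log-Sobolev inequality for $\nu_{X'}$ yields $\mathrm{KL}(\nu_X\|\nu_{X'})\le C_0V/(4p)$.

Next take any law $\nu'$ with finite relative entropy, and put $W=W_2(\nu',\nu_X)$. Expand $U$ along the geodesics of an optimal coupling, starting from $\nu_X$. Since $\|\nabla^2U\|\le2C_0p$,

$$\nu'(U)-\nu_X(U)\le\sqrt V\,W+C_0pW^2\le V/p+C_0(C_0+1)\,\mathrm{KL}(\nu'\|\nu_X).$$

Set $\alpha=1/(C_0(C_0+1))$. Fact (F5) gives $\alpha^{-1}\log\nu_X(e^{\alpha(U-\nu_X(U))})\le V/p$. The lemma follows because

$$\log\frac{d\nu_X}{d\nu_{X'}}=U-\nu_X(U)+\mathrm{KL}(\nu_X\|\nu_{X'}).\qquad\square$$

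Let $\mathcal G$ be the set of regular batches with $Z_X\le n^4$. Lemma 1 gives $Q_\theta^k(\mathcal G^c)\le Cn^{-4}$.

**Proposition 1** (Hypercontractivity of a batch). *Let $a=1+1/\alpha$. There is $q\ge cp$ such that every $g\ge0$ satisfies*

$$\|\mathbf 1_{\mathcal G}\,\mathcal Tg\|_{L^q(P_0^k)}\le p^C\|g\|_{L^a(\sigma)}.$$

*Proof.* Normalize $\sigma(g^a)=1$. The measure $\mathbb E_0\nu_X$ is rotation invariant, so $\mathbb E_0\nu_X(g^a)=1$. By Markov's inequality and Lemma 1, the set

$$\mathcal A=\{X'\text{ regular}:\nu_{X'}(g^a)\le4\}$$

has Gaussian measure at least $1/2$. For regular $X$ and $X'\in\mathcal A$, Hölder's inequality and Lemma 2 give

$$\nu_X(g)\le\nu_{X'}(g^a)^{1/a}\Big\|\frac{d\nu_X}{d\nu_{X'}}\Big\|_{L^{1+\alpha}(\nu_{X'})}\le4e^{C_2\|X-X'\|_F^2/p}$$

for a constant $C_2$. Take the infimum over $X'$ and set $q=p/(4C_2)$. Fact (F3) gives $\mathbb E_0[\mathbf 1_{\mathcal G}\nu_X(g)^q]\le2\cdot4^q$. Now apply (8) and $Z_X\le p^{4A}$. □

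### A.4 Growth of Information

Fix the random seed, since the final bounds can be averaged over it. Condition each batch on belonging to its set $\mathcal G$. Given $\theta$, the batches remain independent. Each has a law $\widetilde Q_\theta$ whose density relative to $P_0^k$ is at most $2\cdot\mathbf 1_{\mathcal G}e^{H_X(\theta)}$. Truncation and conditioning together change the labeled collection by $O(n^{-3})$ in total variation. We work under this modified law until the end of Appendix A.5.

For a set $\mathcal R$ of batch values with $P_0^k(\mathcal R)>0$, define $L_{\mathcal R}(\theta)=\widetilde Q_\theta(\mathcal R)/P_0^k(\mathcal R)$. Proposition 1 and Hölder's inequality give

$$\sigma(gL_{\mathcal R})\le\frac{2\,\mathbb E_0[\mathbf 1_{\mathcal R}\mathbf 1_{\mathcal G}\mathcal Tg]}{P_0^k(\mathcal R)}\le2p^C\,P_0^k(\mathcal R)^{-1/q}\|g\|_{L^a(\sigma)}.$$

By duality,

$$\log\|L_{\mathcal R}\|_{L^{1+\alpha}(\sigma)}\le C\log p+\frac1q\log\frac1{P_0^k(\mathcal R)}. \tag{10}$$

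Let $\Pi_t$ be the transcript after stage $t$. The inputs that produce it form a product $\prod_j\mathcal R_{j,t}$. Here $\mathcal R_{j,t}$ consists of the values of batch $j$ that would post its recorded messages in response to the recorded earlier stages. Write $L_{j,t}=L_{\mathcal R_{j,t}}$. Relative to an entirely normal collection, the likelihood ratio of the transcript is $\prod_jL_{j,t}(\theta)$. Define

$$k_{j,t}=\mathbb E\log L_{j,t}(\theta),\qquad K_t=\sum_jk_{j,t}.$$

These quantities are finite because there are finitely many transcripts. The sum $K_t$ is an average relative entropy from a law independent of $\theta$, so $I(\theta;\Pi_t)\le K_t$.

Fix $\theta$ and all batches except $j$. The transcript is then determined by the messages of batch $j$. The sets $\mathcal R_{j,t}$ that can occur partition its values into at most $2^S$ cells. On this partition, relative entropy is nonnegative and Shannon entropy is at most $S$. Averaging gives

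$$k_{j,t}\ge0,\qquad \mathbb E\log\frac1{P_0^k(\mathcal R_{j,t})}\le S+k_{j,t}. \tag{11}$$

**Lemma 3.** *With $u=S/p+\log p$, we have $K_t+u\le u\prod_{l\le t}(1+Cm_l)$.*

*Proof.* Suppose batch $j$ posts at stage $t$. Let $\Pi'$ consist of $\Pi_{t-1}$ and this one new message. The same product formula gives

$$I(\theta;\Pi')\le K_{t-1}-k_{j,t-1}+k_{j,t}\le K_{t-1}+k_{j,t}.$$

The function $L_{j,t}$ is determined by $\Pi'$. Apply (F5) to $(1+\alpha)\log L_{j,t}$, comparing the posterior given $\Pi'$ with $\sigma$. By (10) and (11),

$$(1+\alpha)k_{j,t}\le K_{t-1}+k_{j,t}+C\log p+\frac{2(S+k_{j,t})}q.$$

For large $p$ we have $2/q\le\alpha/2$, and hence $k_{j,t}\le C(K_{t-1}+u)$. Silent batches keep their previous values. Therefore

$$K_t+u\le(1+Cm_t)(K_{t-1}+u).$$

Since $K_0=0$, the lemma follows. □

### A.5 From Information to Ranking

Let $\Pi$ be the final transcript, let $K$ be the final value of $K_t$, and put $\delta=p/\Gamma$. Given $\theta$ and all features, graph $i$ is anomalous with probability $\pi+\zeta(\langle\theta,X_i\rangle)$, where

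$$\zeta=\pi(1-\pi)h/w,\qquad|\zeta|\le1.$$

**Lemma 4.** *Let $X$ be the union of at most two batches, and put $\widehat\zeta_i=\mathbb E[Y_i-\pi\mid X,\Pi]$ for its members. If $K+1\le\delta$, then*

$$\sum_{i\in X}\mathbb E\widehat\zeta_i^{\,2}\le C\sqrt{(K+1)\delta}.$$

*Proof.* Let $\ell_\theta(X)\le4\prod_{i\in X}w(\langle\theta,X_i\rangle)$ be the density of $X$ relative to normal data. Let $J(\theta)$ be the product of the final factors $L_{j,t}(\theta)$ over the other batches. Then $Z=\int\ell_\theta J(\theta)\,d\sigma(\theta)$ is the density of $(X,\Pi)$ relative to its law for a normal collection. Thus $\mathbb E\log Z\ge0$. Also $\mathbb E\log J(\theta)\le K$ by (11).

Draw $\theta'$ from the posterior given $(X,\Pi)$, conditionally independently of $\theta$. Relative to the normal law times $\sigma\otimes\sigma$, the joint density of $(X,\Pi,\theta,\theta')$ is $\ell_\theta\ell_{\theta'}J(\theta)J(\theta')/Z$. For any bounded $\Phi(X,\theta,\theta')$, Jensen's inequality applied to $e^\Phi Z/(J(\theta)J(\theta'))$ gives

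$$\mathbb E\Phi\le2K+\log\iint\mathbb E_0[\ell_\theta\ell_{\theta'}e^\Phi]\,d\sigma\,d\sigma. \tag{12}$$

Take $\Phi=\lambda\sum_{i\in X}\zeta(\langle\theta,X_i\rangle)\zeta(\langle\theta',X_i\rangle)$ with $0<\lambda\le1$. The left side equals $\lambda\sum_i\mathbb E\widehat\zeta_i^{\,2}$.

For one normal graph, mark evaluation at $\theta'$ by a prime. Use $e^y\le1+y+y^2$ for $|y|\le1$, together with (6) and the fourth moment bound for $h$. This gives

$$\mathbb E_0[ww'e^{\lambda\zeta\zeta'}]\le1+C\pi^2\langle\theta,\theta'\rangle^2+C\lambda^2\pi^4.$$

There are at most $2b$ factors, and $b\pi^2\le\delta\le p/C_1$. By (5), the logarithm in (12) is at most $C+C\lambda^2\delta$. Choose $\lambda=\sqrt{(K+1)/\delta}$. □

*Proof of Theorem 2.* Lemma 3 gives $K+1\le p\mathcal D$. For (4) we may assume $\Gamma\mathcal D\le1$, so Lemma 4 applies. The array $c_{ij}=\chi_{ij}-1/2$ is antisymmetric. Therefore

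$$\sum_{i\ne j}Y_i(1-Y_j)c_{ij}=\sum_{i\ne j}(Y_i-\pi)c_{ij}.$$

Each $c_{ij}$ is determined by $\Pi$ and the batches containing $i$ and $j$. Apply Lemma 4 and Cauchy–Schwarz to each ordered pair of batches. The expectation of the sum is at most

$$Cm^2b^{3/2}\big((K+1)\delta\big)^{1/4}.$$

Divide by $n(n-1)\pi(1-\pi)$, and use $mb\le2n$ and $b\pi^2\ge\delta/2$. The result is at most

$$C\big((K+1)/\delta\big)^{1/4}\le C(\Gamma\mathcal D)^{1/4}.$$

Under the original law, this normalized expectation is $\mathbb E\,\mathrm{AUROC}(\theta)-1/2$. Returning to that law costs $O(n^{-3}/\pi)=O(n^{-2})$, which is absorbed because $\mathcal D\ge1/p$.

For the estimate $\widehat\theta$, (F5) and (5) give

$$\frac p4\,\mathbb E\langle\widehat\theta,\theta\rangle^2\le I(\theta;\Pi)+1\le p\mathcal D.$$

Returning to the original law completes the proof. □

### A.6 Proofs of the Corollaries

*Corollary 1.* A mergeable summary has $S=Ts$ and $m_t=m\le C\Gamma\Lambda$. By (4), success requires

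$$(Ts+p\log p)(C\Gamma\Lambda)^T\ge cp^2/\Gamma. \tag{13}$$

Since $\Gamma=p^{o(1)}$ and $2-T\beta>1$, this gives $s\ge p^{2-T\beta-o(1)}$. Theorem 1 with $I_t=\{1,\dots,n\}$ gives the matching size. □

*Corollary 2.* Here $\Gamma$ is constant. Equation (13) gives $(C\Lambda)^T\ge cp^\kappa$. For streaming, the product in $\mathcal D$ is $(1+C)^{Tm}\le e^{C'T\Lambda}$, so success requires $Te^{C'T\Lambda}\ge cp^\kappa$. Theorem 2 also excludes success with no pass. These facts prove the lower bounds.

For the upper bounds, use Theorem 1 with $d=1$. A mergeable summary reads all graphs in each of $O(\lceil\log p/\log\Lambda\rceil)$ stages. A streaming algorithm uses at most $\lceil\log_2p\rceil$ stages on consecutive groups of $\lceil2C_*p/\pi^2\rceil$ graphs. It completes $\Omega(\Lambda)$ stages per pass. Both use $O(p\log p)$ bits. □

*Corollary 3.* Sample the vectors from $Q_\theta$ with $\theta\sim\sigma$, $\pi=1/2$, and $r^2=4R$. Their order is uniformly random. The covariance has eigenvalues $1+2R$ and $1$. For large $C$, with probability $1-o(1)$, the sample has spectral ratio at least $R$ and a top eigenvector within $\rho_0/2$ of $\theta$. The output therefore satisfies $\mathbb E\langle\widehat\theta,\theta\rangle^2\ge\rho_0^2/8$. Here $m=O(1)$, so Theorem 2 gives $(Tp^{2-\kappa}+p\log p)e^{C'T}\ge cp^2$. Hence $T=\Omega(\log p)$. □

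## B ALGORITHM AND COMPUTATIONAL COMPLEXITY

We prove Theorem 1. Fix a small $\eta>0$, to be chosen in terms of $\varepsilon$. Because of early stopping, the number of stages used is $T\le\lceil\log_2p\rceil$, and $\prod_{t\le T}(C_*/\Lambda_t)\le d/p\le1$.

### B.1 Direction Estimation

Stage $t$ multiplies by $\theta\theta^\top+E_t$. By covariance concentration, with probability $1-o(1)$ we have $\|E_t\|\le e_t:=C/\sqrt{\Lambda_t}$ at all stages. No independence between stages is needed. Choose $C_*$ so that $5e_t\le\eta^2\sqrt{C_*/\Lambda_t}$.

Let $M$ be the product of these matrices. Denote its two largest singular values by $s_1,s_2$ and its leading left and right singular vectors by $u_1,v_1$.

If $v=\theta+v^\perp$ with $v^\perp\perp\theta$ and $\|v^\perp\|\le1$, stage $t$ maps $v$ to within $2e_t$ of $\theta$. By induction, $\|M\theta\|\ge\prod_t(1-2e_t)$, and $M\theta$ makes an angle of at most $4e_T$ with $\theta$. Submultiplicativity of the second exterior power gives $s_1s_2\le\prod_t(1+e_t)e_t$. Since $s_1\ge\|M\theta\|$,

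$$\frac{s_2}{s_1}\le\frac{s_2}{\|M\theta\|}\le\prod_t5e_t\le\eta^2\sqrt{d/p}.$$

The vector $M\theta$ is within $s_2$ of the line through $u_1$. Thus $u_1$ is within $C\eta^2$ of $\theta$, up to sign.

The frame $V_0$ is independent of $M$. With probability at least $1-C\eta$, we have $\|V_0^\top v_1\|\ge\eta\sqrt{d/p}$ (Dasgupta & Gupta, 2003). Suppose the computed matrix is $MV_0+E$. Its norm is at least $s_1\eta\sqrt{d/p}-\|E\|$, and its projection orthogonal to $u_1$ has norm at most $s_2+\|E\|$. Also $s_1\ge2^{-T}\ge1/(2p)$. If $\|E\|\le p^{-2}$, it follows that

$$\min_\pm\|\widehat\theta\mp\theta\|\le C\eta. \tag{14}$$

### B.2 Finite Precision

With probability $1-o(1)$, all $\|X_i\|^2$ are at most $Cp$. Every product of stage matrices has norm at most $2^T\le2p$. Clip the entries of each summand in (2) at a sufficiently large power of $p$, and round them to multiples of a sufficiently small power of $p$. On these events no clipping occurs, and the accumulated error satisfies $\|E\|\le p^{-2}$.

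Since $n\le p^A$, each of the $pd$ counters needs $O(\log p)$ bits. The counters add exactly, so a stage can be divided among batches in any way.

### B.3 Ranking Accuracy

Let $\mathcal E$ be the event (14), so that $\Pr(\mathcal E^c)\le C\eta$. Choose the sign of $\widehat\theta$ to be closest to $\theta$, which does not affect the scores. Draw a uniform ordered pair $i\ne j$ and condition on $Y_i=1$, $Y_j=0$. Denote this law by $\Pr'$.

Let $N_1$ be the number of anomalies. Under $\Pr'$, the collection has density at most $CN_1/(n\pi)$ relative to its original law. This density has bounded second moment, so $\Pr'(\mathcal E^c)\le C\sqrt\eta$. Since $n\pi\ge p$,

$$\mathbb E'\big[\mathbf 1_{\mathcal E}\langle\widehat\theta-\theta,X_i\rangle^2\big]\le\frac{C\eta^2}{n\pi}\,\mathbb E\Big\|\sum_{l:Y_l=1}X_lX_l^\top\Big\|\le C\eta^2.$$

The same argument applies to the normal graph $j$. By Markov's inequality, both scores are within $\sqrt\eta$ of their oracle values with $\Pr'$-probability at least $1-C\sqrt\eta$.

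The two oracle scores are independent and have bounded densities. They differ by more than $2\sqrt\eta$ with probability at least $1-C\sqrt\eta$. The estimated and oracle rankings of the pair therefore agree with probability at least $1-C\sqrt\eta$. Choosing $C\sqrt\eta\le\varepsilon$ proves Theorem 1. □
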